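# Periodic versus Time-Invariant Coherent Quantum Filtering with a Quadratic-Exponential Cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks whether constant coefficients are a restriction in risk-sensitive coherent quantum filtering. The plant is a stable time-invariant open quantum harmonic oscillator with vacuum inputs. Its whole output drives a linear coherent observer of arbitrary finite order, which estimates $r$ linearly independent plant variables through commuting output quadratures with a given gain. The cost is the growth rate of a quadratic-exponential functional of the error. If $r$ is odd, every time-invariant observer has infinite cost once the risk sensitivity exceeds an explicit bound, independent of order and gain. For a generic plant and a sufficiently large gain, periodic observers of twice the plant order achieve finite cost at every risk sensitivity, provided the modulation is fast enough for that sensitivity. If $r$ is even, one time-invariant observer does so. We characterize the exceptional plants and find the optimal normalized cost in the limit of infinite risk aversion and large gain. For odd $r$, the advantage of modulation persists under weak coherent feedback.

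## 1. Introduction

Open quantum harmonic oscillators (OQHOs) obey linear quantum stochastic differential equations (QSDEs) in the Hudson–Parthasarathy calculus [1]. Their coefficients satisfy physical realizability (PR) conditions, which express the preservation of the canonical commutation relations (CCRs) [2]. A coherent controller or observer is a second oscillator of this kind, connected to the plant without measurement [2–4].

Risk-sensitive criteria for measurement-based quantum control and filtering were studied in [5, 6]. The criterion used here is the quadratic-exponential functional (QEF), an exponential moment of a time-integrated quadratic cost. Vladimirov, Petersen and James computed it for Gaussian states [7, 8] and applied it to measurement-based feedback [9]. The closest earlier work is [10], where Vladimirov and Petersen posed the coherent control problem for the QEF growth rate, identified coherent filtering as a special case, and derived first-order optimality conditions. They point out that a coherent controller affects this cost through commutators as well as covariances. Their controllers have constant coefficients.

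Classical theory suggests that constant coefficients lose nothing. The standard infinite-horizon risk-sensitive problem has a time-invariant solution, which breaks down at the optimal $\mathcal H_\infty$ level [11, 12]. Time variation does not improve that level [13], although it can improve gain margins [14]. Time-varying coherent controllers have been used for finite-horizon mean square problems [15], but we know of no comparison of the two classes for the QEF.

We make this comparison for the filtering problem of [10, Section 4]. We assume that the plant is stable, that its whole output is available, and that the $r$ estimates are read from commuting output quadratures. The answer depends on the parity of $r$. For odd $r$, time-invariant observers of all orders break down at a common finite risk sensitivity. For a generic plant and a large enough readout gain, the class of periodic observers never breaks down. For even $r$, under the same assumptions, neither does the time-invariant class.

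The mechanism is visible for one position-momentum pair in the vacuum state: $q^2$ has finite exponential moments only up to a threshold, while $q^2+p^2$ is deterministic. An observer can therefore remove the fluctuations of the cost by arranging the error components in conjugate pairs. With constant coefficients and odd $r$, one component is left over. A periodic observer supplies the missing partner in the same output, at a high carrier frequency. Our construction is related to the coherent quantum absorber of Stannigel, Rabl and Zoller [16], a downstream system which purifies the plant state. The QEF representation in Lemma 4.1 is due to [7, 8], apart from a routine extension.

Sections 2 and 3 specify the interconnection and the cost. Section 4 gives one necessary and one sufficient condition for a finite QEF. Section 5 derives the lower bounds, and Section 6 constructs the observers. Section 7 combines them into a classification and treats weak feedback. Section 8 finds the critical values for a degenerate parametric amplifier, and Section 9 concludes. Appendix A proves Lemma 4.1.

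## 2. Quantum plant with a time-varying coherent observer

For even $k$, let
$$
J_k:=\begin{bmatrix}0&I_{k/2}\\-I_{k/2}&0\end{bmatrix},\qquad \Omega_k:=I_k+iJ_k .
$$
A quantum Wiener process of dimension $k$ has the Ito matrix $\Omega_k$. Subscripts are omitted when the dimensions determine them. For matrices and operators, $\|\cdot\|$ is the operator norm, $(\cdot)^*$ the adjoint and $(\cdot)^+$ the Moore–Penrose inverse.

The plant has $n$ self-adjoint variables with $[x,x^{\rm T}]=2i\Theta_1$ and $\det\Theta_1\ne0$. It is driven by a quantum Wiener process $w$ of dimension $m_1$:
$$
{\rm d}x=Ax\,{\rm d}t+B\,{\rm d}w,\qquad {\rm d}y=Cx\,{\rm d}t+{\rm d}w. \tag{2.1}
$$
The matrices are real and constant, $A$ is Hurwitz, and the PR conditions [2, 4] are
$$
A\Theta_1+\Theta_1A^{\rm T}+BJB^{\rm T}=0,\qquad C=-JB^{\rm T}\Theta_1^{-1}. \tag{2.2}
$$

An observer has an even number $\nu$ of variables, its own noise $\omega$ of even dimension $m_2\ge2r$, and an output $\eta$ of dimension $2r$:
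$$
{\rm d}\xi=a\xi\,{\rm d}t+b\,{\rm d}\omega+e\,{\rm d}y,\qquad 
{\rm d}\eta=c\xi\,{\rm d}t+d\,{\rm d}\omega,\qquad d:=I_2\otimes[I_r\ \ 0]. \tag{2.3}
$$
Here $a,b,c,e$ are bounded continuous real matrix functions of $t\in\mathbb R$, and $\dot\xi=a(t)\xi$ is uniformly exponentially stable. For a constant nonsingular real antisymmetric matrix $\Theta_2$, we require
$$
a\Theta_2+\Theta_2a^{\rm T}+bJb^{\rm T}+eJe^{\rm T}=0,\qquad c=-dJb^{\rm T}\Theta_2^{-1} \tag{2.4}
$$
at every time. This is the controller of [10] with time-dependent energy and coupling matrices. A constant change of variables brings $\Theta_2$ to the canonical form $J_\nu$.

The class of all such observers, with arbitrary $\nu$ and $m_2$, is labelled ${\rm tv}$. Its subclasses with periodic and constant coefficients are labelled ${\rm per}$ and ${\rm ti}$.

The fields are in the vacuum state, and the cascade is in the steady regime obtained by starting it at $t=-\infty$. Its variables are then causal linear functions of $W:=(w,\omega)$, whose Ito matrix is $I+i\mathcal J$ with $\mathcal J:={\rm diag}(J_{m_1},J_{m_2})$. By (2.2) and (2.4), ${\rm diag}(\Theta_1,\Theta_2)$ solves the differential Lyapunov equation for the CCR matrix of $(x,\xi)$. By stability it is the only bounded solution, so
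$$
[x(t),\xi(t)^{\rm T}]=0. \tag{2.5}
$$
The quantum covariance matrix of the plant is
$$
\Sigma:=\mathbf E(xx^{\rm T})=\mathcal P+i\Theta_1=\int_0^\infty {\rm e}^{tA}B\Omega B^{\rm T}{\rm e}^{tA^{\rm T}}{\rm d}t\succcurlyeq0, \tag{2.6}
$$
where $A\mathcal P+\mathcal PA^{\rm T}+BB^{\rm T}=0$. The case $\Sigma\succ0$ is that of a fully mixed invariant state, in the terminology of [17]. It is the generic case.

**Lemma 2.1.** *Fix even $n,m_1\ge2$. Among the pairs $(A,B)$ with $A$ Hurwitz, the matrix (2.6) satisfies $\Sigma\succ0$ and $\det{\rm Im}\,\Sigma\ne0$ outside a proper algebraic subset.*

*Proof.* Both $\det\Sigma$ and $\det{\rm Im}\,\Sigma$ are rational in $(A,B)$, so one example suffices. Let $A=-{\rm diag}(1,\dots,n)$. Couple the first $n/2$ variables to the position quadrature of one channel and the others to its momentum quadrature, with unit coefficients. Then $\Sigma_{jk}=u_j\bar u_k/(j+k)$, where $u=(1,\dots,1,-i,\dots,-i)$. Hence $\Sigma\succ0$. Also, ${\rm Im}\,\Sigma$ has zero diagonal blocks and, up to sign, nonsingular Cauchy matrices as its off-diagonal blocks. ∎

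## 3. Quadratic-exponential filtering criterion

Let $N\in\mathbb R^{r\times n}$ have rank $r$, let $g>0$ be a readout gain, and put $K:=[I_r\ \ 0]\in\mathbb R^{r\times2r}$. The estimation error is
$$
Z:=Nx-gKc\xi. \tag{3.1}
$$
This is the criterion process of [10] with the weights $N$ and $-gK$. The estimate is the scaled drift of the mutually commuting quadratures $K\eta$. For $\theta>0$, define
$$
Q_T:=\int_0^TZ^{\rm T}Z\,{\rm d}t,\qquad 
\Xi_{\theta,T}:=\mathbf E\,{\rm e}^{\frac\theta2Q_T},\qquad 
\Upsilon_\theta:=\limsup_{T\to\infty}\frac1T\ln\Xi_{\theta,T},
$$
where the value $+\infty$ is allowed. We work with this definition directly and do not use the frequency-domain formula for the growth rate. By Jensen's inequality, $\Upsilon_\theta/\theta$ is nondecreasing in $\theta$, and
$$
\ln\Xi_{\theta,T}\ge\tfrac\theta2\mathbf EQ_T. \tag{3.2}
$$

For each class $\bullet\in\{{\rm ti},{\rm per},{\rm tv}\}$, the optimal normalized cost and the critical risk sensitivity are
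$$
\mathcal V^\bullet(\theta,g):=\inf_{\text{observers in }\bullet}\frac{\Upsilon_\theta}{\theta},\qquad
\theta^\bullet_*(g):=\sup\{\theta:\mathcal V^\bullet(\theta,g)<\infty\}.
$$
We write $\mathcal V^\bullet(\infty,g)$ for the monotone limit as $\theta\to\infty$.

The results are stated in terms of
$$
\Gamma:=N\Theta_1,\qquad \sigma:=2\|A\|\|\Sigma\|,\qquad \theta_0:=\frac{\sigma}{\lambda_{\min}(\Gamma\Gamma^{\rm T})}
$$
and the *isotropy condition*
$$
v^{\rm T}\Gamma^{\rm T}\Gamma v=0\quad\text{for all } v\in\ker\Sigma\subset\mathbb C^n. \tag{3.3}
$$
There is no complex conjugation in (3.3). The condition holds for every $N$ when $\Sigma\succ0$, and hence for generic plants.

## 4. Conditions for finiteness of the QEF

Fix $T>0$ and write $Z(t)=\int_{-\infty}^t\ell(t,s)\,{\rm d}W(s)$. Let $L$ be the Hilbert–Schmidt operator with the real kernel $\ell$, acting from $L^2(\mathbb R,\mathbb C^{m_1+m_2})$ to $L^2([0,T],\mathbb C^r)$. This section uses no other property of $Z$. Put
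$$
P:=LL^*,\qquad H:=iL\mathcal JL^*,\qquad M:=L^*L,\qquad \widetilde M:=\mathcal J^{\rm T}M\mathcal J .
$$
These operators are self-adjoint and of trace class. The kernel of $P+H$ is $\mathbf E(Z(s)Z(t)^{\rm T})$, and ${\rm Tr}\,M=\mathbf EQ_T$. Define
$$
\tau_\theta(h):=\frac{\tanh(\theta h)}h,\qquad \tau_\theta(0):=\theta,\qquad G_\theta:=L^*\tau_\theta(H)L\succcurlyeq0 .
$$

The formula in the next lemma is that of [7, 8], where $\ker H=\{0\}$ is assumed. Appendix A proves the version needed here.

**Lemma 4.1.** *The QEF $\Xi_{\theta,T}$ is finite if and only if $\|G_\theta\|<1$, in which case*
$$
2\ln\Xi_{\theta,T}=-{\rm Tr}\ln\cosh(\theta H)-\ln\det(I-G_\theta). \tag{4.1}
$$

The following necessary condition does not involve $H$. This is what makes the bounds of Section 5 uniform over all observers.

**Lemma 4.2.** *Suppose $\Xi_{\theta,T}<\infty$. Let $\zeta=\int f_0^{\rm T}{\rm d}W$ for a complex square integrable $f_0$, and let $u(t):=\mathbf E(Z(t)\zeta)$. Then*
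$$
\theta\Big|\int_0^Tu(t)^{\rm T}u(t)\,{\rm d}t\Big|\le\mathbf E(\zeta^\dagger\zeta). \tag{4.2}
$$

*Proof.* By Lemma 4.1, $P\preccurlyeq\tau_\theta(H)^{-1}$. Hence $P+H\preccurlyeq\psi(H)$, where
$$
\psi(h):=\frac{h\,{\rm e}^{\theta h}}{\sinh(\theta h)}>0,\qquad 
\psi(h)\psi(-h)=\frac{h^2}{\sinh^2(\theta h)}\le\frac1{\theta^2}.
$$
The Cauchy–Schwarz inequality for $\int_0^Tf^{\rm T}Z\,{\rm d}t$ and $\zeta$ gives
$$
|\langle f,u\rangle|^2\le\langle f,\psi(H)f\rangle\,\mathbf E(\zeta^\dagger\zeta).
$$
With $f=\psi(H)^{-1}u$, this becomes $\|\psi(H)^{-1/2}u\|^2\le\mathbf E(\zeta^\dagger\zeta)$. Complex conjugation changes $H$ to $-H$, so $\|\psi(-H)^{-1/2}\bar u\|^2$ obeys the same bound. Therefore
$$
|\langle\bar u,u\rangle|\le\|\psi(-H)^{1/2}\psi(H)^{1/2}\|\,\mathbf E(\zeta^\dagger\zeta)\le\theta^{-1}\mathbf E(\zeta^\dagger\zeta).\qquad∎
$$

Conversely, the QEF is finite if $M$ nearly commutes with $\mathcal J$, that is, if $Q_T$ nearly conserves the number of input quanta.

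**Lemma 4.3.** *Suppose*
$$
\delta:=\theta\,\|M-\widetilde M\|\,{\rm e}^{2\theta\|M\|}\le\tfrac12. \tag{4.3}
$$
*Then $\ln\Xi_{\theta,T}\le\frac\theta2(1+\delta)\mathbf EQ_T$.*

*Proof.* Let $\Delta:=M-\widetilde M$. The identities $\partial_s\tau_s(h)=1-h^2\tau_s(h)^2$ and $H^2=L\widetilde ML^*$ give
$$
\partial_sG_s=M-G_s\widetilde MG_s,\qquad {\rm Tr}(H\tanh(sH))={\rm Tr}(G_s\widetilde M).
$$
As long as $\|G_s\|<1$, the positive operator $Y_s:=(I-G_s)^{-1}$ satisfies
$$
\partial_sY_s=Y_s\Delta Y_s+\widetilde MY_s+Y_s\widetilde M-\widetilde M,\qquad Y_0=I.
$$
Integrating and dropping the term $-\widetilde M\preccurlyeq0$, we obtain
$$
\|Y_s\|\le1+\int_0^s\big(2\|M\|\|Y_u\|+\|\Delta\|\|Y_u\|^2\big){\rm d}u .
$$
Comparison with the corresponding Bernoulli equation yields, for $s\le\theta$,
$$
\|Y_s\|\le\frac{{\rm e}^{2s\|M\|}}{1-\|\Delta\|\int_0^s{\rm e}^{2u\|M\|}{\rm d}u}\le2{\rm e}^{2\theta\|M\|}.
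$$
Since $\|Y_s\|=(1-\|G_s\|)^{-1}$, the norm $\|G_s\|$ cannot reach $1$ on $[0,\theta]$.

Now differentiate (4.1) and use $G_sY_sG_s+G_s=Y_sG_s=Y_s-I$:
$$
2\partial_s\ln\Xi_{s,T}={\rm Tr}(Y_s\partial_sG_s)-{\rm Tr}(G_s\widetilde M)={\rm Tr}\,M+{\rm Tr}(Y_sG_s\Delta).
$$
As $0\preccurlyeq G_s\preccurlyeq sM$, the last term is at most $2s\|\Delta\|{\rm e}^{2\theta\|M\|}{\rm Tr}\,M$. Integration over $[0,\theta]$ completes the proof. ∎

## 5. Lower bounds for observers of arbitrary order

Let $R(t):=\mathbf E(Z(t)x(t)^{\rm T})\in\mathbb C^{r\times n}$. The commutativity (2.5) and the positive semi-definiteness of the joint quantum covariance matrix of $Z(t)$ and $x(t)$ imply
$$
{\rm Im}\,R=\Gamma,\qquad R\ker\Sigma=\{0\},\qquad \mathbf E(Z^{\rm T}Z)\ge{\rm Tr}(\Sigma^+R^*R). \tag{5.1}
$$
Write $\langle\cdot\rangle_T$ for the time average over $[0,T]$.

**Lemma 5.1.** *If $\Upsilon_\theta<\infty$, then $\limsup_{T\to\infty}\|\langle R^{\rm T}R\rangle_T\|\le\sigma/\theta$.*

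*Proof.* The future increments of $w$ are uncorrelated with $Z(t)$, so $\mathbf E(Z(t)x(T)^{\rm T})=R(t){\rm e}^{(T-t)A^{\rm T}}$ for $t\le T$. The QEF is finite for all large $T$. For these $T$ and any $v\in\mathbb C^n$, Lemma 4.2 with $\zeta=v^{\rm T}x(T)$ gives
$$
\theta|v^{\rm T}S_Tv|\le v^*\Sigma v,\qquad 
S_T:=\int_0^T{\rm e}^{(T-t)A}R(t)^{\rm T}R(t){\rm e}^{(T-t)A^{\rm T}}{\rm d}t. \tag{5.2}
$$
A complex symmetric matrix $S$ satisfies $\|S\|=\max_{|v|=1}|v^{\rm T}Sv|$, by the Takagi factorization [18]. Thus $\|S_T\|\le\|\Sigma\|/\theta$ for all large $T$. It remains to average the identity $R^{\rm T}R=\dot S-AS-SA^{\rm T}$ over $[0,T]$. ∎

**Theorem 5.2.** *The following bounds hold for every $g>0$.*

*(a) If $r$ is odd, then $\theta_*^{\rm ti}(g)\le\theta_0$.*

*(b) If a unit vector $v\in\ker\Sigma$ violates (3.3), then $\theta_*^{\rm tv}(g)\le\sigma/(4|v^{\rm T}\Gamma^{\rm T}\Gamma v|)$.*

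*Proof.* (a) We first show that, for odd $r\le n$, every $R=R_1+iR_2$ with $R_1,R_2\in\mathbb R^{r\times n}$ satisfies
$$
\|R^{\rm T}R\|\ge\lambda_{\min}(R_2R_2^{\rm T}). \tag{5.3}
$$
Regard
$$
|{\rm Re}(Rv)|^2=\tfrac12|Rv|^2+\tfrac12{\rm Re}(v^{\rm T}R^{\rm T}Rv)
$$
as an identity between real quadratic forms on $\mathbb C^n\cong\mathbb R^{2n}$, and order eigenvalues decreasingly. The $r$th and $(r+1)$th eigenvalues of the left-hand form are $\lambda_{\min}(R_1R_1^{\rm T}+R_2R_2^{\rm T})$ and $0$. The form $\frac12|Rv|^2$ is invariant under $v\mapsto iv$, so its eigenvalues have even multiplicities. Its $r$th and $(r+1)$th eigenvalues therefore coincide. The remaining form has norm at most $\frac12\|R^{\rm T}R\|$, and Weyl's perturbation inequality gives (5.3).

For a time-invariant observer, $R$ is constant and $R_2=\Gamma$. If $\Upsilon_\theta<\infty$, then Lemma 5.1 and (5.3) give $\lambda_{\min}(\Gamma\Gamma^{\rm T})\le\sigma/\theta$.

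(b) By (5.1), $R(t)\bar v=\overline{R(t)v}+2i\Gamma\bar v=2i\Gamma\bar v$ at every time. Hence $|\bar v^{\rm T}\langle R^{\rm T}R\rangle_T\bar v|=4|v^{\rm T}\Gamma^{\rm T}\Gamma v|$, and Lemma 5.1 applies. ∎

The same lemma also bounds the cost from below. Define
$$
\begin{aligned}
\mathfrak L&:=\{\Lambda=I_r+i\alpha:\ \alpha=-\alpha^{\rm T}\in\mathbb R^{r\times r},\ \|\alpha\|\le1,\ \Lambda\Gamma\ker\Sigma=\{0\}\},\\
\mu&:=\min_{\Lambda\in\mathfrak L}{\rm Tr}(\Lambda\Gamma\Sigma^+\Gamma^{\rm T}).
\end{aligned}\tag{5.4}
$$
The set $\mathfrak L$ is compact and consists of positive semi-definite Hermitian matrices.

**Lemma 5.3.** *Under (3.3), $\mathfrak L$ is nonempty. If $r$ is even, the minimum in (5.4) is attained with $\alpha^2=-I_r$.*

*Proof.* Let $\Pi_0$ be the orthogonal projection onto $\Gamma\ker\Sigma$. By polarization, (3.3) gives $\overline{\Pi}_0\Pi_0=0$. Hence $I_r-\Pi_0+\overline{\Pi}_0\in\mathfrak L$.

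For even $r$, the real canonical form shows that any antisymmetric contraction is a convex combination, with positive weights, of antisymmetric matrices $\alpha_j$ with $\alpha_j^2=-I_r$. Apply this to a minimizer. Each $I_r+i\alpha_j$ is positive semi-definite, so it also annihilates $\Gamma\ker\Sigma$. By linearity, one of these matrices is a minimizer. ∎

**Lemma 5.4.** *Under (3.3), $\mathcal V^{\rm tv}(\infty,g)\ge\mu$ for every $g>0$.*

*Proof.* Assume that $\mathcal V:=\mathcal V^{\rm tv}(\infty,g)$ is finite. Take $\theta_k\to\infty$ and nearly optimal observers. By Lemma 5.1, (3.2) and (5.1), there are horizons $T_k$ for which the corresponding averages satisfy
$$
\langle R^{\rm T}R\rangle\to0,\qquad \limsup_k\tfrac12{\rm Tr}(\Sigma^+\langle R^*R\rangle)\le\mathcal V. \tag{5.5}
$$
Write $R=R_1+i\Gamma$. The first relation says that
$$
\langle R_1^{\rm T}R_1\rangle\to\Gamma^{\rm T}\Gamma,\qquad 
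\langle R_1\rangle^{\rm T}\Gamma+\Gamma^{\rm T}\langle R_1\rangle\to0 .
$$
Since $\langle R_1\rangle^{\rm T}\langle R_1\rangle\preccurlyeq\langle R_1^{\rm T}R_1\rangle$, a subsequence of $\langle R_1\rangle$ has a limit $R_\circ$ with
$$
R_\circ^{\rm T}R_\circ\preccurlyeq\Gamma^{\rm T}\Gamma,\qquad R_\circ^{\rm T}\Gamma+\Gamma^{\rm T}R_\circ=0 .
$$
As $\Gamma$ has full row rank, $R_\circ=-\alpha\Gamma$ for an antisymmetric contraction $\alpha$. Thus $\langle R\rangle\to i\Lambda\Gamma$ with $\Lambda=I_r+i\alpha$, and (5.1) gives $\Lambda\in\mathfrak L$.

Finally, $R^*R=R^{\rm T}R-2i\Gamma^{\rm T}R$, so $\langle R^*R\rangle\to2\Gamma^{\rm T}\Lambda\Gamma$. The second relation in (5.5) now gives $\mathcal V\ge\mu$. ∎

## 6. Observers with periodically modulated coupling

Take $\nu=2n$ and $m_2=2(3r+n)$, and put $\Pi:=\mathcal P\Theta_1^{-1}$. Let $O(t)$ be a continuous real orthogonal matrix of order $3r+n$. For $\epsilon>0$ and $c_0\in\mathbb R^{3r\times2n}$, define
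$$
\begin{gathered}
a:=\begin{bmatrix}A&0\\0&A\end{bmatrix},\qquad 
e:=\begin{bmatrix}0\\BJ^{\rm T}-\Pi B\end{bmatrix},\\
b(t):=[\,J^{\rm T}\gamma\ \ \ \gamma\,]\,(I_2\otimes O(t)^{\rm T}),\qquad 
\gamma:=\Big[\,\Theta_2c_0^{\rm T}\ \ \ \epsilon\begin{bmatrix}I_n\\0\end{bmatrix}\Big].
\end{gathered}\tag{6.1}
$$
The matrix $c(t)$ is given by (2.4). The factor $I_2\otimes O(t)^{\rm T}$ is a beam splitter acting on the vacuum inputs of the observer. The channels weighted by $\epsilon$ serve to make $\Theta_2$ nonsingular.

**Lemma 6.1.** *For each $\epsilon>0$ and all sufficiently small $c_0$, there is a nonsingular antisymmetric $\Theta_2$, continuous in $c_0$ and independent of $O$, for which (6.1) satisfies (2.4). Moreover,*
$$
Kc(t)=[I_r\ \ 0]\,O(t)\begin{bmatrix}c_0\\ *\end{bmatrix}, \tag{6.2}
$$
*where $*$ is a block with $n$ rows.*

*Proof.* The matrix $bJb^{\rm T}=-J\gamma\gamma^{\rm T}-\gamma\gamma^{\rm T}J$ does not depend on $O$. The first condition in (2.4) therefore reads
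$$
a\Theta_2+\Theta_2a^{\rm T}+eJe^{\rm T}-\epsilon^2J
=J\Theta_2c_0^{\rm T}c_0\Theta_2^{\rm T}+\Theta_2c_0^{\rm T}c_0\Theta_2^{\rm T}J .
$$
At $c_0=0$ this is a Lyapunov equation. Its solution has a zero $(1,1)$-block, and its $(1,2)$-block is $-\epsilon^2\int_0^\infty{\rm e}^{tA}{\rm e}^{tA^{\rm T}}{\rm d}t\prec0$. The solution is thus nonsingular. The Lyapunov operator is invertible on antisymmetric matrices, so the implicit function theorem continues this solution to small $c_0$.

By (2.4), $Kc=-[I_r\ \ 0]\,O\gamma^{\rm T}\Theta_2^{-1}$. This equals (6.2) because $\Theta_2^{\rm T}=-\Theta_2$. ∎

The process $\widetilde\omega$ defined by ${\rm d}\widetilde\omega:=(I_2\otimes O^{\rm T}){\rm d}\omega$ is again a vacuum quantum Wiener process, since the transformation is orthogonal and commutes with $J$. In terms of $\widetilde W:=(w,\widetilde\omega)$, the dynamics of $(x,\xi)$ are time-invariant. The noise gain has the form
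$$
[\,J^{\rm T}\gamma\ \ \ \gamma\,]=\begin{bmatrix}\beta\\ \beta J^{\rm T}\end{bmatrix},\qquad \beta:=[-\gamma_2\ \ \ \gamma_1],
$$
where $\gamma_1,\gamma_2$ are the two block rows of $\gamma$. Split $\xi$ accordingly into $\xi_1,\xi_2$.

**Lemma 6.2.** *Let $V=V_1+iV_2$, with real $V_1,V_2$, have $n$ columns and satisfy $V^{\rm T}V=0$. Then*
$$
\widehat Z:={\rm Im}(V\Sigma)\Theta_1^{-1}x+[V_1\ \ V_2]\,\xi \tag{6.3}
$$
*is the output of a stable, strictly proper, time-invariant system $\mathcal F$ driven by $\widetilde W$. For every real $f\in L^2$,*
$$
|(\mathcal Ff)(t)|=|(\mathcal F\mathcal Jf)(t)|,\qquad t\in\mathbb R. \tag{6.4}
$$
*Also, $\mathbf E(\widehat Z^{\rm T}\widehat Z)={\rm Tr}(V(\Sigma+\Sigma_\beta)V^*)$, where $\Sigma_\beta$ is the integral (2.6) with $\beta$ in place of $B$.*

*Proof.* By (2.2), $A-BC=-\Theta_1A^{\rm T}\Theta_1^{-1}$ and $J^{\rm T}C=-B^{\rm T}\Theta_1^{-1}$. Hence
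$$
\Pi A+(BJ^{\rm T}-\Pi B)C=-(\mathcal PA^{\rm T}+BB^{\rm T})\Theta_1^{-1}=A\Pi .
$$
It follows that $X_1:=x+\xi_1$ and $X_2:=\Pi x+\xi_2$ satisfy
$$
{\rm d}X_1=AX_1{\rm d}t+[B\ \ \beta]\,{\rm d}\widetilde W,\qquad 
{\rm d}X_2=AX_2{\rm d}t+[B\ \ \beta]\mathcal J^{\rm T}{\rm d}\widetilde W .
$$
Since ${\rm Im}(V\Sigma)\Theta_1^{-1}=V_1+V_2\Pi$, we have $\widehat Z=V_1X_1+V_2X_2$. Its impulse response is ${\rm Re}\,k$, where
$$
k(t):=V{\rm e}^{tA}[B\ \ \beta](I+i\mathcal J),\qquad t\ge0 .
$$
As $k\mathcal J=-ik$, we get $\mathcal Ff={\rm Re}(k*f)$ and $\mathcal F\mathcal Jf={\rm Im}(k*f)$. The values of $k*f$ lie in the range of $V$. Any vector $z$ in that range satisfies $z^{\rm T}z=0$, and hence $|{\rm Re}\,z|=|{\rm Im}\,z|$. This proves (6.4).

The same observation, applied to the columns of $k$, gives $\mathbf E(\widehat Z^{\rm T}\widehat Z)=\frac12\int_0^\infty{\rm Tr}(kk^*)\,{\rm d}t$. The stated formula follows from $(I+i\mathcal J)^2=2(I+i\mathcal J)$. ∎

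**Theorem 6.3.** *Suppose (3.3) holds, and let $\mu'>\mu$. There is $g_0$ such that the following hold for every $g\ge g_0$.*

*(a) If $r$ is even, a single time-invariant observer of order $2n$ satisfies*
$$
\ln\Xi_{\theta,T}=\tfrac\theta2\mathbf EQ_T\le\mu'\theta T\qquad\text{for all }\theta,T>0 .
$$

*(b) For any $r$, there are a constant $C_0$ and a family of periodic observers of order $2n$, differing only in their frequency $\lambda$, with the following property. Whenever $\lambda\ge C_0{\rm e}^{C_0\theta}$, the QEF $\Xi_{\theta,T}$ is finite for every $T$, and $\Upsilon_\theta\le\mu'\theta$.*

*Proof.* Let $\Lambda=I_r+i\alpha$ attain (5.4), and set
$$
Y:=\begin{bmatrix}i\Lambda\\ \sqrt{I_r+\alpha^2}\end{bmatrix},\qquad V:=Y\Gamma\Sigma^+ .
$$
Direct multiplication gives
$$
Y^{\rm T}Y=0,\qquad Y^*Y=2\Lambda,\qquad {\rm Im}\,Y=\begin{bmatrix}I_r\\0\end{bmatrix}.
$$
The second identity implies $Y\Gamma\ker\Sigma=\{0\}$, so $V\Sigma=Y\Gamma$. Therefore
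$$
V^{\rm T}V=0,\qquad {\rm Im}(V\Sigma)\Theta_1^{-1}=\begin{bmatrix}N\\0\end{bmatrix},\qquad {\rm Tr}(V\Sigma V^*)=2\mu. \tag{6.5}
$$

In both parts, $c_0$ will be a fixed matrix divided by $g$. Choose $\epsilon$ small and then $g_0$ large. For $g\ge g_0$, Lemma 6.1 then applies, and $\gamma$ is small enough for Lemma 6.2 to give
$$
\mathbf E(\widehat Z^{\rm T}\widehat Z)<2\mu'. \tag{6.6}
$$

(a) By Lemma 5.3, take $\alpha^2=-I_r$ and delete the zero bottom block of $Y$. Let $O=I$. Let the first $r$ rows of $c_0$ be $-g^{-1}[V_1\ \ V_2]$, and the others zero. Then $Z=\widehat Z$ by (3.1), (6.2), (6.3) and (6.5). By (6.4), $M=\widetilde M$ for every $T$. Lemma 4.3 with $\delta=0$, together with (3.2) and (6.6), proves the claim.

(b) Take
$$
O(t):={\rm diag}\Bigg(\frac1{\sqrt2}\begin{bmatrix}1&\cos\lambda t&\sin\lambda t\\1&-\cos\lambda t&-\sin\lambda t\\0&-\sqrt2\sin\lambda t&\sqrt2\cos\lambda t\end{bmatrix}\otimes I_r,\ I_n\Bigg),
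$$
$$
c_0:=-\frac1g\begin{bmatrix}\sqrt2I_r&0\\0&2I_r\\0&0\end{bmatrix}[V_1\ \ V_2].
$$
By (3.1), (6.2), (6.3) and (6.5),
$$
Z(t)=D(t)\widehat Z(t),\qquad D(t):=[\,I_r\ \ \ \sqrt2\cos(\lambda t)I_r\,].
$$
Here $D^{\rm T}D=I_{2r}+\dot U$, where
$$
U(t):=\frac1\lambda\begin{bmatrix}0&\sqrt2\sin\lambda t\\ \sqrt2\sin\lambda t&\frac12\sin2\lambda t\end{bmatrix}\otimes I_r,\qquad \|U(t)\|\le\frac2\lambda .
$$

We apply Section 4 with the noise $\widetilde W$. The system $\mathcal F$ is stable, strictly proper and independent of $\lambda$. Thus, for real $f$, the function $z:=\mathcal Ff$ satisfies $\|z\|,\|\dot z\|\le C_1\|f\|$ in $L^2(\mathbb R)$, with $C_1$ independent of $\lambda$. Also, $\sup_t|z(t)|^2\le\|z\|\|\dot z\|$. Integration by parts gives
$$
\Big|\langle f,Mf\rangle-\int_0^T|z|^2{\rm d}t\Big|
=\Big|\big[z^{\rm T}Uz\big]_0^T-2\int_0^Tz^{\rm T}U\dot z\,{\rm d}t\Big|\le\frac{8C_1^2}\lambda\|f\|^2 .
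$$
By (6.4), the integral of $|z|^2$ is unchanged when $f$ is replaced by $\mathcal Jf$. Since $M$ and $\widetilde M$ are real self-adjoint operators, it follows that
$$
\|M-\widetilde M\|\le16C_1^2/\lambda,\qquad \|M\|\le3C_1^2,\qquad\text{for all }T>0. \tag{6.7}
$$
The quantity $\delta$ in (4.3) is therefore at most $16C_1^2\theta\,{\rm e}^{6C_1^2\theta}/\lambda$. For a suitable $C_0$, the condition $\lambda\ge C_0{\rm e}^{C_0\theta}$ makes it smaller than any prescribed positive number.

Finally, $\widehat Z$ is stationary and $D^{\rm T}D$ has mean $I_{2r}$, so $\mathbf EQ_T/T\to\mathbf E(\widehat Z^{\rm T}\widehat Z)$. Lemma 4.3 and the strict inequality (6.6) finish the proof. ∎

## 7. Comparison of the observer classes

The two preceding sections combine into the main result.

**Theorem 7.1.** *Consider the stable plant (2.1), (2.2) with the error (3.1), where ${\rm rank}\,N=r$.*

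*(a) If (3.3) fails, the critical risk sensitivities of all three classes are bounded uniformly in $g$.*

*(b) If (3.3) holds and $r$ is even, all three critical risk sensitivities are infinite for sufficiently large $g$, and $\lim_{g\to\infty}\mathcal V^\bullet(\infty,g)=\mu$ for each class.*

*(c) If (3.3) holds and $r$ is odd, then*
$$
\theta_*^{\rm ti}(g)\le\theta_0\ \text{ for all }g,\qquad 
\theta_*^{\rm per}(g)=\infty\ \text{ for all sufficiently large }g,
$$
*and*
$$
\lim_{g\to\infty}\mathcal V^{\rm per}(\infty,g)=\lim_{g\to\infty}\mathcal V^{\rm tv}(\infty,g)=\mu .
$$

*Proof.* The finite bounds are those of Theorem 5.2. For the other assertions, combine $\mathcal V^{\rm tv}\le\mathcal V^{\rm per}\le\mathcal V^{\rm ti}$ with Lemma 5.4 and Theorem 6.3, and let $\mu'\downarrow\mu$. ∎

In the generic case $\Sigma\succ0$, the kernel constraint in (5.4) is void. The real canonical form of ${\rm Im}(\Gamma\Sigma^{-1}\Gamma^{\rm T})$ then gives
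$$
\mu={\rm Tr}(\Gamma\Sigma^{-1}\Gamma^{\rm T})-\|{\rm Im}(\Gamma\Sigma^{-1}\Gamma^{\rm T})\|_1, \tag{7.1}
$$
where $\|\cdot\|_1$ is the sum of the singular values.

We now close the loop by feeding the readout quadratures to the plant:
$$
{\rm d}x=Ax\,{\rm d}t+B\,{\rm d}w+EK\,{\rm d}\eta,\qquad E\in\mathbb R^{n\times r}. \tag{7.2}
$$
Since $KJK^{\rm T}=0$, this plant is physically realizable, and the problem is a coherent feedback problem of the type studied in [10]. The stability requirement on (2.3) is now imposed on the closed loop.

**Theorem 7.2.** *Let $r$ be odd, let (3.3) hold, and fix $\theta>\theta_0$ and $g\ge g_0$, with $g_0$ from Theorem 6.3. As $E\to0$, the infimum of $\Upsilon_\theta$ over stabilizing time-invariant controllers of all orders tends to $+\infty$. The infimum over stabilizing periodic controllers of order $2n$ remains bounded.*

*Proof.* Suppose that time-invariant controllers achieve bounded costs along a sequence $E\to0$. Then $\mathbf E(Z^{\rm T}Z)$ is bounded by (3.2). Let $x_0$ be the stationary solution of (2.1) driven by the same $w$. Since $Kc\xi=(Nx-Z)/g$,
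$$
x(t)-x_0(t)=\int_{-\infty}^t{\rm e}^{(t-s)A}E\big(g^{-1}(Nx-Z)\,{\rm d}s+Kd\,{\rm d}\omega\big).
$$
In the root mean square norm, the right-hand side is at most $C_2\|E\|(\|x\|+\|Z\|+1)$, with $C_2$ independent of the controller. Hence $x-x_0\to0$ in this norm. The constant matrix $R:=\mathbf E(Zx_0^{\rm T})$ thus satisfies ${\rm Im}\,R\to\Gamma$, because (2.5) also holds in the closed loop.

The proof of Lemma 5.1 applies unchanged with $x_0$ in place of $x$, and gives $\|R^{\rm T}R\|\le\sigma/\theta$. Passing to the limit in (5.3) yields $\theta\le\theta_0$, a contradiction.

For the second assertion, fix an observer from Theorem 6.3(b), with $\lambda$ so large that (6.7) gives $\delta\le1/4$ for all $T$. For small $E$, the closed loop is a small perturbation of an exponentially stable periodic system. It remains stable, $\mathbf E(Z^{\rm T}Z)$ remains bounded, and $L$ changes by $O(\|E\|)$ in operator norm, uniformly in $T$. So (4.3) persists, and Lemma 4.3 bounds the cost. ∎

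## 8. Position filtering for a degenerate parametric amplifier

Let $n=m_1=2$ and $r=1$. For $\kappa>0$ and $|\chi|<1$, put $\kappa_\pm:=\frac\kappa2(1\pm\chi)$ and
$$
\Theta_1=J_2,\qquad A=-{\rm diag}(\kappa_+,\kappa_-),\qquad B=-C=\sqrt\kappa\,I_2,\qquad N=[1\ \ 0].
$$
Then $\Gamma=[0\ \ 1]$, and
$$
\Sigma=\begin{bmatrix}(1+\chi)^{-1}&i\\-i&(1-\chi)^{-1}\end{bmatrix},\qquad \det\Sigma=\frac{\chi^2}{1-\chi^2}.
$$

**Theorem 8.1.** *For this plant, $\theta_*^{\rm ti}(g)=\kappa$ for all $g$ and $\chi$. If $\chi=0$, then also $\theta_*^{\rm tv}(g)=\kappa$. If $\chi\ne0$, then $\mu=(1-\chi)/\chi^2$, and $\theta_*^{\rm per}(g)=\infty$ whenever $g\sqrt\kappa$ exceeds a constant depending only on $\chi$.*

*Proof.* For a time-invariant observer with finite cost, take $v=(0,1)^{\rm T}$ in (5.2) and let $T\to\infty$. This gives
$$
\frac{\theta|Rv|^2}{2\kappa_-}\le\frac{\kappa}{2\kappa_-}.
$$
As ${\rm Im}(Rv)=1$, it follows that $\theta\le\kappa$.

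Conversely, for $k>0$, put $\rho:=\kappa_++k\sqrt\kappa$ and
$$
a=-\rho I_2,\qquad e=-kI_2,\qquad \Theta_2=\frac{k^2}{2\rho}J_2,\qquad b=-\frac{k^2}{2\rho g}{\rm diag}(0,1).
$$
Then (2.4) holds with $c=g^{-1}{\rm diag}(1,0)$, and
$$
{\rm d}Z=-\rho Z\,{\rm d}t+(\sqrt\kappa+k)\,{\rm d}w_1 .
$$
Thus $H=0$ and $\|G_\theta\|\le\theta(\sqrt\kappa+k)^2/\rho^2$ for all $T$. This bound tends to $\theta/\kappa$ as $k\to\infty$. For $\theta<\kappa$ and large $k$, (4.1) gives $2\ln\Xi_{\theta,T}\le\theta\,\mathbf EQ_T/(1-\|G_\theta\|)$, so the cost is finite.

For $\chi=0$, we have $\sigma=2\kappa$, and Theorem 5.2(b) with $v=(1,i)^{\rm T}/\sqrt2$ gives the bound $\kappa$.

For $\chi\ne0$, apply Theorem 7.1(c) and (7.1). Rescaling time by $\kappa$ maps the problem with parameters $(\kappa,g)$ to the problem with $(1,g\sqrt\kappa)$, which gives the stated condition on the gain. ∎

In particular, the unit gain $g=1$ is covered when $\kappa$ is large.

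**Remark 8.2.** The bound $\theta\le\kappa$ also follows from the spectral admissibility condition of [10, Section 4]. Let $F$ be the transfer function from $W$ to $Z$ for a time-invariant observer. On the imaginary axis, put $\Phi:=FF^*$ and $h:=iF\mathcal JF^*$. That condition implies $\Phi<h\coth(\theta h)$, and hence $\Phi^2-h^2<\theta^{-2}$.

The function $\frac12\big(F(I+i\mathcal J)\big)\otimes\big(F(I-i\mathcal J)\big)$ is bounded and analytic in the right half-plane. Its Euclidean norm is $\sqrt{\Phi^2-h^2}$ on the imaginary axis and $|F|^2$ on the real axis. The maximum principle gives $|F(\kappa_-)|^2\le1/\theta$. On the other hand,
$$
1={\rm Im}\,\mathbf E(Zx_2)=\sqrt\kappa\,F_1(\kappa_-),
$$
where $F_1$ is the entry of $F$ acting on $w_1$. Therefore $\theta\le\kappa$.

## 9. Conclusion

Constant coefficients are a real restriction in coherent quantum risk-sensitive design. For a generic stable plant with a fully accessible output, an odd number of estimated variables and a sufficiently large readout gain, the critical risk sensitivity is finite for time-invariant observers and infinite for periodic ones. The isotropy condition (3.3) and the parity of $r$ decide which observer classes break down at large gain. For the classes that do not, (5.4) gives the optimal normalized cost in the limit of infinite risk aversion and large gain.

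We have not determined the optimal cost at a given finite $\theta$, the smallest sufficient gain, or the corresponding classification for plants with inaccessible outputs. Our modulation frequency grows exponentially with $\theta$, and we do not know whether this is necessary.

## Appendix A. Finite-horizon representation of the QEF

We prove Lemma 4.1 by the randomization method of [7, 8]. It rests on the following identity [8, Appendix A]. If $q,p$ are a position-momentum pair with $[q,p]=i$, and $u>0$, then
$$
{\rm e}^{u(q^2+p^2)}=\frac1{\cosh u}\,\mathbf M\,{\rm e}^{\sqrt{2\tanh u}\,(\alpha_1q+\alpha_2p)}, \tag{A.1}
$$
where $\mathbf M$ averages over independent standard normal variables $\alpha_j$. Both sides are understood as positive forms, possibly infinite. For a single self-adjoint variable $z$, the corresponding identity is
$$
{\rm e}^{\theta z^2/2}=\mathbf M\,{\rm e}^{\sqrt\theta\,\alpha_1z}. \tag{A.2}
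$$

The operator $L\mathcal JL^*$ is real, compact and skew-adjoint. In a suitable real orthonormal basis $(f_j)$, it is block diagonal, with blocks $hJ_2$, $h>0$, and zero blocks of order one. Put $z_j:=\int_0^Tf_j^{\rm T}Z\,{\rm d}t$, so that $Q_T=\sum_jz_j^2$. Variables from different blocks commute. The two variables of a block $hJ_2$ equal $\sqrt{2h}$ times a position-momentum pair.

Let $\Pi_k$ be the projection onto the first $k$ blocks, and let $Q_{T,k}$ be the corresponding partial sum. Put
$$
\mathcal G:=\tau_\theta(H)^{1/2}P\,\tau_\theta(H)^{1/2}.
$$
Apply (A.1) or (A.2) to each block, interchange the two positive averages, and use the Gaussian moment-generating function of the $z_j$. This gives
$$
\mathbf E\,{\rm e}^{\frac\theta2Q_{T,k}}
=\big(\det\cosh(\theta H\Pi_k)\big)^{-1/2}\,
\mathbf M\,{\rm e}^{\frac12\langle\alpha,\Pi_k\mathcal G\Pi_k\alpha\rangle},
$$
where $\alpha$ is a standard normal vector in the real range of $\Pi_k$. The last average equals $\det(I-\Pi_k\mathcal G\Pi_k)^{-1/2}$ if $\|\Pi_k\mathcal G\Pi_k\|<1$, and is infinite otherwise.

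The commuting operators $Q_{T,k}$ increase to $Q_T$, so the left-hand side increases to $\Xi_{\theta,T}$. The first determinant has a finite limit because $H$ is Hilbert–Schmidt, and $\Pi_k\mathcal G\Pi_k\to\mathcal G$ in trace norm.

If $\|\mathcal G\|<1$, the limit gives (4.1), since $\mathcal G$ and $G_\theta$ have the same nonzero eigenvalues. If $\|\mathcal G\|\ge1$, then either one of the averages is infinite or the determinants $\det(I-\Pi_k\mathcal G\Pi_k)$ tend to zero. In both cases $\Xi_{\theta,T}=\infty$. ∎

## References

[1] R. L. Hudson and K. R. Parthasarathy, Quantum Ito's formula and stochastic evolutions, *Commun. Math. Phys.* 93 (1984), 301–323.

[2] M. R. James, H. I. Nurdin and I. R. Petersen, $H^\infty$ control of linear quantum stochastic systems, *IEEE Trans. Automat. Control* 53 (2008), 1787–1803.

[3] Z. Miao and M. R. James, Quantum observer for linear quantum stochastic systems, *Proc. 51st IEEE Conference on Decision and Control*, 2012.

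[4] I. G. Vladimirov and I. R. Petersen, Coherent quantum filtering for physically realizable linear quantum plants, arXiv:1301.3154.

[5] M. R. James, Risk-sensitive optimal control of quantum systems, *Phys. Rev. A* 69 (2004), 032108.

[6] N. Yamamoto and L. Bouten, Quantum risk-sensitive estimation and robustness, *IEEE Trans. Automat. Control* 54 (2009), 92–107.

[7] I. G. Vladimirov, I. R. Petersen and M. R. James, A Girsanov type representation of quadratic-exponential cost functionals for linear quantum stochastic systems, arXiv:1911.01539.

[8] I. G. Vladimirov, I. R. Petersen and M. R. James, Quadratic-exponential functionals of Gaussian quantum processes, arXiv:2103.09279.

[9] I. G. Vladimirov, M. R. James and I. R. Petersen, Measurement-based feedback control of linear quantum stochastic systems with quadratic-exponential criteria, arXiv:1912.11687.

[10] I. G. Vladimirov and I. R. Petersen, Quadratic-exponential coherent feedback control of linear quantum stochastic systems, arXiv:2308.03918.

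[11] P. Whittle, *Risk-Sensitive Optimal Control*, Wiley, 1990.

[12] K. Glover and J. C. Doyle, State-space formulae for all stabilizing controllers that satisfy an $H_\infty$-norm bound and relations to risk sensitivity, *Systems Control Lett.* 11 (1988), 167–172.

[13] P. P. Khargonekar and K. Poolla, Uniformly optimal control of linear time-invariant plants: nonlinear time-varying controllers, *Systems Control Lett.* 6 (1986), 303–308.

[14] P. P. Khargonekar, K. Poolla and A. Tannenbaum, Robust control of linear time-invariant plants using periodic compensation, *IEEE Trans. Automat. Control* 30 (1985), 1088–1096.

[15] I. G. Vladimirov and I. R. Petersen, A dynamic programming approach to finite-horizon coherent quantum LQG control, *Proc. Australian Control Conference*, 2011.

[16] K. Stannigel, P. Rabl and P. Zoller, Driven-dissipative preparation of entangled states in cascaded quantum-optical networks, *New J. Phys.* 14 (2012), 063014.

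[17] M. Levitt and M. Guţă, Identification of single-input-single-output quantum linear systems, arXiv:1608.01227.

[18] R. A. Horn and C. R. Johnson, *Matrix Analysis*, 2nd ed., Cambridge University Press, 2013.
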